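\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{{\mathbb C}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lt}[1]{{\mathsf{#1}}}

\begin{document}

\title{Degree-preserving root splitting and the nearest consistent system:
NP-hardness in three variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distance from an over-constrained polynomial system to the
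systems with at least $k$ distinct complex roots, when each polynomial may be
perturbed within its own degree and $k$ is part of the input. We prove that in
any fixed number $n\geq 3$ of variables this distance is NP-hard to
approximate, even for densely encoded systems which already have exactly $k$
roots counted with multiplicity. For every fixed $0<\gamma<1$ and systems of
maximal degree $d$, it is NP-hard to distinguish distance zero from the case in
which every perturbation of relative size at most $d^{-\gamma}$ leaves at most
$k-k^{1-\gamma}$ distinct roots. The hard systems have equations of different
degrees, and the number of equations is not bounded. The number three is
optimal unless ${\rm P}={\rm NP}$. For $n\leq 2$, classical results imply that
the distance is zero exactly when there are at least $k$ projective roots
counted with multiplicity, which can be checked in polynomial time.\\

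{\bf Keywords:} Overdetermined systems, nearest consistent system, multiple
roots, Lagrange interpolation, hardness of approximation
\end{abstract}

\section{Introduction}

A system with more equations than unknowns loses its roots under almost any
change of its coefficients. When the coefficients are inexact and the
application says that $k$ solutions should exist, it is natural to ask how far
the data are from a system that has them. Ruatta, Sciabica and Szanto
\cite[Problem 2]{RSS} posed this question for perturbations taken from
prescribed spaces, and treated it with a generalized Weierstrass iteration.
Their methods are local. In this paper we ask whether any efficient method can
come with a global guarantee.

We make the usual choice of perturbation spaces, in which no polynomial may
increase its degree.

\begin{problem}\label{prob1}
Given nonzero $f_1,\ldots,f_N\in\C[x_1,\ldots,x_n]$ with $N>n$, and $k\geq1$,
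approximate the infimum $\delta_k(\vec f)$ of
$(\|p_1\|^2+\cdots+\|p_N\|^2)^{1/2}$ over all $p_1,\ldots,p_N$ such that
$\deg p_i\leq\deg f_i$ and $f_1-p_1,\ldots,f_N-p_N$ have at least $k$ distinct
common roots in $\C^n$.
\end{problem}

If $n$ is part of the input, then already the case $k=1$ contains the
solvability of homogeneous equations. We therefore fix $n$, so that the roots
of an exact system can be counted in polynomial time. An algorithm with a
relative error bound for Problem \ref{prob1}, however weak, must then solve
the following problem.

\begin{problem}\label{prob2}
Given $\vec f$ and $k$, decide whether $\delta_k(\vec f)=0$.
\end{problem}

A necessary condition for $\delta_k(\vec f)=0$ is that $\vec f$ has at least
$k$ projective roots counted with multiplicity. This is the condition detected
by the rank of a resultant matrix. What remains is to decide whether the
multiple roots can be split without losing them. For $n\leq2$ they always can,
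so Problem \ref{prob2} takes polynomial time (see Theorem \ref{thm:plane}).

Our main result is that from three variables on, Problem \ref{prob2} is
NP-hard, with a gap both in the distance and in the number of roots (see
Theorem \ref{thm:main}). Fix $n\geq3$ and $0<\gamma<1$. Consider densely
encoded systems of maximal degree $d$ which have exactly $k$ roots counted with
multiplicity, none of them at infinity. We show that it is NP-hard to
distinguish the following two cases:
\begin{itemize}
\item $\delta_k(\vec f)=0$;
\item every degree-preserving perturbation of norm at most
$d^{-\gamma}\|\vec f\|$ leaves at most $k-k^{1-\gamma}$ distinct roots.
\end{itemize}
Hence, unless ${\rm P}={\rm NP}$, no polynomial time algorithm approximates
$\delta_k$ within any factor, or up to any positive power. This remains true if
the algorithm may also make an additive error $\frac12d^{-\gamma}\|\vec f\|$
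and give up fewer than $k^{1-\gamma}$ roots (see Corollary \ref{cor:main}). In
particular, the difficulty does not come from a demand for high precision.

The hard systems have their roots on a line, one in each of many parallel
planes. Equations of low degree define a thickening of the line, and equations
of high degree cut out the planes and remove at most two units of multiplicity
in each. We show that if a perturbation keeps nearly all the roots, then the
thick line deforms into a curve. The plane sections of this curve are described
by one matrix which depends affinely on the height. Each plane requires certain
forms to be, nearly, combinations of leading forms of one or two Lagrange
polynomials of its section. Because the matrix is affine, the requirements of
all the planes must be met by a single section, and together they encode a
satisfiability problem.

\subsection{Related work}

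For $n=1$, Problem \ref{prob1} is the nearest GCD problem. Karmarkar and
Lakshman \cite{KL} solve it in time polynomial in the degrees and exponential
in $k$; see \cite{UM} for an account of later local methods. In several
variables, \cite{RSS} expresses the distance through generalized Lagrange
polynomials, for root sets whose Vandermonde matrices have full rank. The local
theory of the Gauss-Newton method for over-constrained systems is in \cite{DS}.
Another line of work, going back at least to \cite{CGTW}, reads approximate
roots from the numerical kernel of a resultant matrix. Bassik \cite{Bas} proves
NP-completeness for a different question on over-constrained systems, the
selection of a square subsystem. We have not found in the literature a result
on the complexity of Problem \ref{prob2} for fixed $n\geq 3$.

Without the restriction on the degrees, splitting a multiple root is the local
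problem of smoothability. Every root in the plane is smoothable \cite{Fog},
while some roots in three variables are not \cite{Iar}. Obstructions to
smoothability are studied in \cite{EV,Jel}. Our obstruction is of a different
kind: every root of our systems lies in a plane, so each is smoothable on its
own, and it is the degree bounds that couple them.

We use several ideas from this literature. That the splitting of a graded
singularity is governed by the terms of lower degree goes back to Pinkham
\cite{Pin}. Jelisiejew \cite[Theorem 1.4]{Jel} obtains non-smoothable roots in
four variables by adding a socle element to $(x_1,x_2)^e+(y_1,y_2)^e$, and our
construction starts from the same ingredients. The triangular grids of Section
\ref{sec:lagrange} are the classical liftings of monomial ideals \cite{GGR}.
Theorem \ref{thm:plane} is essentially known from the study of points in the
plane with a given Hilbert function \cite{Got}, \cite[Chapter 3]{Eis}. We
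include its short proof because it shows that our main result is sharp in $n$.

\subsection{Notations}

We write $\vec f=(f_1,\ldots,f_N)$, $d_i=\deg f_i$ and $d=\max_i d_i$. A {\em
perturbation} of $\vec f$ always means a system whose $i$-th polynomial has
degree at most $d_i$. For a polynomial or a tuple of polynomials, $\|\cdot\|$
is the 2-norm of all the coefficients. For a linear map it is the operator
norm, and $\dagger$ denotes the Moore-Penrose pseudo-inverse.

Let $f_i^h$ be the homogenization of $f_i$ in degree $d_i$, with new variable
$x_0$. We denote by $\mu(\vec f)$ the number of common roots of
$f_1^h,\ldots,f_N^h$ in $\PP^n$, each counted with the dimension of its local
algebra. We put $\mu(\vec f)=\infty$ if there are infinitely many.

Complexity statements refer to the Turing model. The input is the full list of
coefficients, which lie in $\Q(\sqrt{-1})$.

\section{Bivariate case}

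We first show that in two variables the roots of a system can always be split.
We then describe the splittings of the ideal $(x,y)^e$ through the leading
forms of their Lagrange polynomials. Finally, we show that prescribing many of
these leading forms at once encodes an NP-complete problem.

\subsection{Splitting the roots of one system}

Let $H_{\vec f}(D)$ be the codimension of the degree $D$ part of the ideal
$(f_1^h,\ldots,f_N^h)$ in the space of forms of degree $D$. It is the corank of
a Macaulay matrix. If $\mu(\vec f)$ is finite, then
$H_{\vec f}(D)=\mu(\vec f)$ for large $D$.

\begin{lemma}\label{lem:necessary}
For any $n$, if $\delta_k(\vec f)=0$ then $\mu(\vec f)\geq k$.
\end{lemma}

\begin{proof}
For $D\geq k-1$, any $k$ distinct points impose independent conditions on forms
of degree $D$. So the corank in degree $D$ is at least $k$ for every
perturbation with $k$ distinct roots. This is a closed condition on the
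coefficients, hence $H_{\vec f}(D)\geq k$ for all $D\geq k-1$.
\end{proof}

\begin{theorem}\label{thm:plane}
Let $n\leq2$. Then $\delta_k(\vec f)=0$ if and only if $\mu(\vec f)\geq k$, and
this can be decided in polynomial time.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:necessary} we may assume $\mu:=\mu(\vec f)\geq k$. If $n=1$,
the forms $f_i^h$ have a common factor of degree $\mu$, and we perturb it to
have distinct finite roots. If $n=2$ and $\mu=\infty$, they have a nonconstant
common factor, and we perturb it so that it is not a multiple of $x_0$.

Let $n=2$ and $\mu<\infty$. We use the Hilbert-Burch theorem
\cite[Chapter 3]{Eis}. The saturated ideal of a finite subscheme of $\PP^2$ is
generated by the maximal minors $\Delta_0(A),\ldots,\Delta_t(A)$ of its
$t\times(t+1)$ matrix $A$ of minimal syzygies. The entry $A_{ji}$ is a form of
degree $\beta_j-\alpha_i$, and is zero if $\beta_j\leq\alpha_i$, where
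$\alpha_0\geq\cdots\geq\alpha_t$ and $\beta_1\geq\cdots\geq\beta_t$. Moreover,
any matrix of this shape whose maximal minors have finitely many common roots
resolves the ideal of these minors. It therefore defines a scheme of the same
length.

Apply this to the saturation of $(f_1^h,\ldots,f_N^h)$, and write
$f_i^h=\sum_l v_{il}\Delta_l(A)$ with forms $v_{il}$. We claim that
$\beta_j>\alpha_{j-1}$ for all $j$. Otherwise the rows $j,\ldots,t$ vanish
outside the columns $j,\ldots,t$. The determinant of this square block is not a
unit and divides every maximal minor, which contradicts $\mu<\infty$.

So there is a matrix $A'$ of the same shape whose only nonzero entries are the
following: $A'_{j,j-1}$ is a product of factors $x_1-cx_0$, and $A'_{jj}$ is a
product of factors $x_2-cx_0$, with all the constants $c$ distinct. The two
minors $\Delta_0(A')$ and $\Delta_t(A')$ already define a reduced grid in
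$\C^2$. Hence the minors of $A'$ define $\mu$ distinct points of $\C^2$. The
matrices that define a finite scheme form a Zariski open set, over which these
schemes form a flat family. Being reduced and avoiding the line $x_0=0$ are
open conditions in this family. Thus the minors of $A_s=(1-s)A+sA'$ define
$\mu$ distinct points of $\C^2$ for all but finitely many $s$. The forms
$\sum_l v_{il}\Delta_l(A_s)$ vanish at these points and tend to $f_i^h$ as
$s\to0$.

It remains to compute $\mu$. For $n=1$ this is a GCD computation. For $n=2$
take $D=d^2+3d$. If $\mu$ is finite, then $\mu\leq d^2$, and
$H_{\vec f}(D)=\mu$ because this holds for all $D\geq 3d-2$ \cite{Laz}. If
$\mu=\infty$, the common factor gives $H_{\vec f}(D)\geq D+1>d^2$. So one rank
computation determines $\mu$.
\end{proof}

\subsection{Leading forms of Lagrange polynomials}\label{sec:lagrange}

Fix $e\geq4$. Let $U\subset\C[x,y]$ be the space of polynomials of degree less
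than $e$, and let $u=\dim U=e(e+1)/2$. Let $E$ and $E^+$ be the spaces of forms
of degree $e-1$ and $e$, with bases
$$
m_i=x^iy^{e-1-i}\quad(0\leq i<e),\qquad g_i=x^iy^{e-i}\quad(0\leq i\leq e).
$$
Thus $ym_i=g_i$ and $xm_i=g_{i+1}$. Let $\tau:U\to E$ take the part of degree
$e-1$.

\begin{definition}
A {\bf planar algebra} is a quotient $B$ of $\C[x,y]$ such that $U\to B$ is
bijective. We identify $B$ with $U$, and write $X,Y:U\to U$ for the
multiplications by $x$ and $y$ in $B$. Let $r_i\in U$ be defined by $g_i+r_i=0$
in $B$. We define the linear map $\Phi_B:E\to E^+$ by
\begin{equation}\label{eq:PhiB}
\Phi_B m_i=x\,\tau r_i-y\,\tau r_{i+1}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:identity}
For a planar algebra $B$ and all $p\in U$ we have
$$
\Phi_B(\tau p)=y\,\tau(Xp)-x\,\tau(Yp).
$$
\end{lemma}

\begin{proof}
If $\deg p\leq e-2$, then $Xp=xp$ and $Yp=yp$, and both sides are zero. If
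$p=m_i$, then $Xp=-r_{i+1}$ and $Yp=-r_i$, and the claim is (\ref{eq:PhiB}).
\end{proof}

For $a=(a_0,\ldots,a_{e-1})$ and $b=(b_0,\ldots,b_{e-1})$ in $\C^e$, define
$\Phi_{a,b}:E\to E^+$ by $\Phi_{a,b}m_i=a_ig_i-b_ig_{i+1}$. If
$p=\sum_l p_lm_l$ and $\alpha,\beta\in\C$, then
\begin{equation}\label{eq:coeff}
\Phi_{a,b}\,p-(\alpha y-\beta x)p
=\sum_{l=0}^{e}\big((a_l-\alpha)p_l-(b_{l-1}-\beta)p_{l-1}\big)g_l,
\end{equation}
where the terms containing $p_{-1}$ or $p_e$ are omitted. For $i\leq j$ put
\begin{equation}\label{eq:lambda}
\lambda_{ij}(a,b)=\sum_{l=i}^{j}
\Big(\prod_{s=i+1}^{l}\frac{b_{s-1}-b_j}{a_s-a_i}\Big)m_l\;\in E.
\end{equation}
This is defined and continuous wherever $a_s\neq a_i$ for $i<s\leq j$.

\begin{lemma}\label{lem:grid}
Suppose that $a$ has distinct entries and that $b$ has distinct entries. Let
$$
\Gamma=\{(a_i,b_j): i\leq j\},\qquad
G_i=\prod_{l<i}(x-a_l)\prod_{l\geq i}(y-b_l)\quad(0\leq i\leq e).
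$$
Then the $G_i$ vanish on $\Gamma$. For every $i\leq j$ there is a Lagrange
polynomial $L_{ij}\in U$ which vanishes at all points of $\Gamma$ other than
$(a_i,b_j)$ and satisfies $\tau L_{ij}=\lambda_{ij}(a,b)$.
\end{lemma}

\begin{proof}
If $i'\leq j'$, then $i'<i$ or $j'\geq i$, so $G_i(a_{i'},b_{j'})=0$. Since
$G_i-g_i\in U$, every function on $\Gamma$ is the restriction of an element of
$U$. As $|\Gamma|=u$, these functions form a planar algebra $B$.

The identity $(x-a_i)G_i=(y-b_i)G_{i+1}$ gives
$xG_i-yG_{i+1}=a_iG_i-b_iG_{i+1}$. Comparing the parts of degree $e$ we get
$\Phi_B=\Phi_{a,b}$.

Let $0\neq L\in U$ vanish on $\Gamma\setminus\{(a_i,b_j)\}$. Then
$\tau L\neq0$, since otherwise $(x-a_i)L$ would be a nonzero element of $U$
vanishing on $\Gamma$. We have $XL=a_iL$ and $YL=b_jL$. By Lemma
\ref{lem:identity}, the expression (\ref{eq:coeff}) is zero for $p=\tau L$,
$\alpha=a_i$ and $\beta=b_j$. This forces $p_l=0$ for $l<i$ and determines
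$p_l$ from $p_{l-1}$ for $l>i$. Thus $p=p_i\lambda_{ij}(a,b)$, and we take
$L_{ij}=L/p_i$.
\end{proof}

\subsection{Encoding satisfiability}\label{sec:encoding}

An instance $\cI$ of {\em positive 1-in-3 satisfiability} is a set of variables
and a list of clauses, each a triple of variables. It is satisfiable if there
is an assignment $\chi$ of values $0$ and $1$ to the variables whose sum on
every clause is $1$. Deciding this is NP-complete \cite{Sch},
\cite[Problem LO4]{GJ}.

We turn $\cI$ into a word. Its letters are $\lt0,\lt1,\lt2$, the variables, and
five new letters $\lt p_1,\ldots,\lt p_5$ for each clause. The word begins with
the block $\lt{0\,1\,2\,1}$. It continues with a block $\lt{0\,1\,v\,1}$ for
each variable $\lt v$, and then with a block
$$
\lt v\;\lt p_1\;\lt0\;\lt p_2\;\lt v'\;\lt p_3\;\lt0\;\lt p_4\;\lt v''\;
\lt p_5\;\lt2\;\lt1
$$
for each clause $(\lt v,\lt v',\lt v'')$. From now on $e$ is the length of this
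word, and its positions are numbered $0,\ldots,e-1$. Adjacent letters are
always different.

We single out some triples of consecutive positions. The {\em choice triples}
are the triples $\lt{0\,1\,v}$ in the variable blocks. The {\em midpoint
triples} are $\lt{0\,1\,2}$ in the first block and, in each clause block, the
six triples centered at $\lt v,\lt0,\lt v',\lt0,\lt v'',\lt2$. The first of
these six starts with the letter $\lt1$ that ends the previous block.

To see their purpose, give each letter a numerical value, with $0$ for $\lt0$
and $t$ for $\lt1$. The midpoint triples are arithmetic progressions exactly
when $\lt2$ has the value $2t$ and the values in each clause satisfy
\begin{equation}\label{eq:private}
p_1=-p_2=2v-t,\qquad p_3=-p_4=2(v+v')-t,\qquad p_5=2(v+v'+v'')-t,
\end{equation}
\begin{equation}\label{eq:clause}
v+v'+v''=2t.
\end{equation}

\begin{definition}\label{def:constraints}
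The {\bf constraints} of $\cI$ are the following row vectors, of length one or
two, with entries in $E$:
\begin{itemize}
\item[(C1)] $(m_i)$ for $0\leq i<e$;
\item[(C2)] $(m_i-m_{i+1})$ for $0\leq i<e-1$;
\item[(C3)] $(m_i+m_j)$ whenever $i<j$ are successive occurrences of a letter;
\item[(C4)] $(m_i-2m_{i+1}+m_{i+2})$ for each midpoint triple $i,i+1,i+2$;
\item[(C5)] $(m_i+m_{i+2},\;m_{i+1})$ for each choice triple $i,i+1,i+2$.
\end{itemize}
Their number $J$ is at most $4e$.
\end{definition}

The first proposition says that a satisfying assignment produces one small grid
which is adapted to all the constraints.

\begin{proposition}\label{prop:yes}
Suppose that $\cI$ is satisfiable, and let $\eta>0$. Then there is a grid
$\Gamma$ as in Lemma \ref{lem:grid}, with $\|G_i-g_i\|<\eta$ for all $i$, which
has the following property. For every constraint $\xi$, of length $s$, there is
a row $\tilde\xi\in U^s$ with $\|\tilde\xi-\xi\|<\eta$ whose entries have at
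least $u-s$ common roots in $\Gamma$.
\end{proposition}

\begin{proof}
We first choose $a,b$ so that the entries of each constraint of length $s$ are
as close as we like to combinations of $s$ of the forms $\lambda_{ij}(a,b)$.
We do this by a sequence of moves. By continuity, each move can be taken so
small that it preserves the approximations already obtained.

Let $\chi$ be a satisfying assignment. Give $\lt0,\lt1,\lt2$ the values
$0,1,2$, give each variable $\lt v$ the value $2\chi(\lt v)$, and define the
other values by (\ref{eq:private}) with $t=1$. Let $a_i=b_i$ be the value at
position $i$. This integer has the parity of $i$, so adjacent values differ.
By (\ref{eq:lambda}), $\lambda_{ii}=m_i$ and $\lambda_{i,i+1}=m_i-m_{i+1}$.
Whenever the values at $i,i+1,i+2$ form an arithmetic progression,
$$
\lambda_{i,i+2}=m_i-2m_{i+1}+m_{i+2}.
$$
This takes care of (C1), (C2) and (C4). It also takes care of (C5) when
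$\chi(\lt v)=1$, using the two forms $\lambda_{i,i+2}$ and $\lambda_{i+1,i+1}$.

First move: at all occurrences of the variables with $\chi(\lt v)=0$, replace
$(a_i,b_i)=(0,0)$ by $(\sigma,-\sigma)$, with $\sigma\neq0$ small. On the
corresponding choice triples we get
$$
\lambda_{i,i+2}=m_i+\sigma m_{i+1}+(1+\sigma)m_{i+2},
$$
which takes care of the remaining constraints (C5).

Second move: keeping the occurrences of each letter together, arrange that
different letters have different $a$-coordinates and different
$b$-coordinates. For successive occurrences $i<j$ of a letter, the number
$$
\pi_{ij}=\prod_{i<l<j}\frac{b_l-b_j}{a_l-a_i}
$$
is now defined and nonzero. We fix these numbers.

Third move: going through the occurrences of each letter from left to right,
put $a_j=a_i+\sigma'$ and $b_j=b_i-\sigma'/\pi_{ij}$. For $i<l<j$, the
coefficient of $m_l$ in $\lambda_{ij}$ is $b_i-b_j$ times a bounded factor. The
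coefficient of $m_j$ is
$$
\frac{b_i-b_j}{a_j-a_i}\prod_{i<l<j}\frac{b_l-b_j}{a_l-a_i}.
$$
So $\lambda_{ij}\to m_i+m_j$ as $\sigma'\to0$, which takes care of (C3). The
entries of $a$ are now distinct, and a fourth move makes those of $b$ distinct.

Finally, multiply $(a,b)$ by a small $\kappa\neq0$. This does not change the
$\lambda_{ij}$, and it replaces $L_{ij}(x,y)$ by
$\kappa^{e-1}L_{ij}(x/\kappa,y/\kappa)$. As $\kappa\to0$ we get $G_i\to g_i$
and $L_{ij}\to\lambda_{ij}$. We obtain $\tilde\xi$ by replacing each
$\lambda_{ij}$ by $L_{ij}$ in the approximation of $\xi$. Only $s$ Lagrange
polynomials occur in it, so it vanishes at the other $u-s$ points of $\Gamma$.
\end{proof}

For the converse we need a notion which tolerates errors. For a row
$\xi\in E^s$ and $s\times s$ matrices $P,Q$, put
$$
\cA_\xi(P,Q)=y\,\xi P-x\,\xi Q\;\in (E^+)^s.
$$
If $\xi$ is a constraint, then the $2s$ entries of $y\xi$ and $x\xi$ are
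linearly independent. Their Gram matrix has order at most $4$ and integer
entries of absolute value at most $6$. Hence $\cA_\xi$ is injective, and
$\|\cA_\xi^\dagger\|$ is bounded by an absolute constant.

\begin{definition}
A linear map $\Phi:E\to E^+$ {\bf satisfies $\xi$ within $\theta$} if there are
matrices $P,Q$ with
$$
\|\Phi\xi-\cA_\xi(P,Q)\|\leq\theta\quad\text{and}\quad\|PQ-QP\|\leq\theta.
$$
It is {\bf centered} if the coefficients of $g_0$ and $g_1$ in $\Phi m_0$ are
zero.
\end{definition}

\begin{proposition}\label{prop:no}
There is an absolute constant $c_1$ with the following property. If a centered
map $\Phi$ with $\|\Phi\|=1$ satisfies all the constraints within
$\theta\leq e^{-c_1}$, then $\cI$ is satisfiable.
\end{proposition}

\begin{proof}
In this proof $c$ denotes absolute constants, and $\approx$ means equality up
to an error of size at most $e^c\theta$. Let $a_i$ and $-b_i$ be the
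coefficients of $g_i$ and $g_{i+1}$ in $\Phi m_i$. Then $|a_i|,|b_i|\leq1$ and
$a_0=b_0=0$. By (C1), $\Phi\approx\Phi_{a,b}$.

Let $(p)$ be a constraint of length one, with first and last monomials $m_i$
and $m_j$. For some scalars $\alpha,\beta$, all the coefficients in
(\ref{eq:coeff}) are $\approx0$. Those with $l=i$ and $l=j+1$ give
$\alpha\approx a_i$ and $\beta\approx b_j$. We now use the other coefficients.
\begin{itemize}
\item For (C2), $l=i+1$ gives $a_{i+1}-a_i\approx b_{i+1}-b_i$. Summing, we get
$a_i\approx b_i$ for all $i$.
\item For (C3) we have $j\geq i+2$, and $l=j$ gives $a_j\approx a_i$. So all
occurrences of a letter have $\approx$ the same $a$-coordinate. We call its
$a$-coordinate at the first occurrence its value.
\item For (C4), $l=i+1$ gives $-2(a_{i+1}-a_i)\approx b_i-b_{i+2}$. Hence
$a_i-2a_{i+1}+a_{i+2}\approx0$.
\end{itemize}

For a constraint $\xi$ of type (C5), direct expansion shows that
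$\Phi_{a,b}\,\xi=\cA_\xi(P',Q')$ with
$$
P'=\begin{pmatrix}a_i&0\\ b_{i+2}-b_i&a_{i+1}\end{pmatrix},\qquad
Q'=\begin{pmatrix}b_{i+2}&0\\ a_i-a_{i+2}&b_{i+1}\end{pmatrix}.
$$
As $\cA_\xi^\dagger$ is bounded, $P'\approx P$ and $Q'\approx Q$, so
$P'Q'-Q'P'\approx0$. The lower left entry of this commutator is
$$
(b_{i+2}-b_i)(b_{i+2}-b_{i+1})-(a_{i+2}-a_i)(a_{i+1}-a_i).
$$
Since $a\approx b$, we obtain $(a_{i+2}-a_i)(a_i-2a_{i+1}+a_{i+2})\approx0$.

The letter $\lt0$ has value $0$. Let $t$ be the value of $\lt1$. The last
relation says that the value $v$ of each variable $\lt v$ satisfies
$v(v-2t)\approx0$. So we can choose $\chi(\lt v)\in\{0,1\}$ with
$$
|v-2t\chi(\lt v)|\leq e^c\sqrt\theta.
$$
By the relations from (C3) and (C4), the value of $\lt2$ is $\approx2t$, and
(\ref{eq:private}) and (\ref{eq:clause}) hold with $\approx$ in place of
equality. In particular $|a_i|,|b_i|\leq13|t|+e^c\sqrt\theta$ for all $i$. Since
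$\|\Phi_{a,b}\|\leq\max|a_i|+\max|b_i|$ and $\|\Phi\|=1$, we get $|t|\geq1/30$
when $c_1$ is large. Now (\ref{eq:clause}) gives
$$
|\chi(\lt v)+\chi(\lt v')+\chi(\lt v'')-1|\leq e^c\sqrt\theta<1
$$
for every clause. The left side is an integer, so $\chi$ satisfies $\cI$.
\end{proof}

\section{Trivariate case}

In this section we place the constraints in parallel planes of $\C^3$, with
coordinates $x,y,w$. After defining the system, we bound the number of roots of
a perturbation near each plane. We then show that if this bound is attained in
enough planes, Proposition \ref{prop:no} applies.

\subsection{The system}

Number the constraints $\xi^{(1)},\ldots,\xi^{(J)}$, and let $\xi^{(0)}$ be the
empty row. Let $T\geq1$ be an integer, and put
$$
M=T(J+1)(e+2),\qquad \zeta=\exp(2\pi\sqrt{-1}/M).
$$
Every $M$-th root of unity can be written uniquely as
$$
\omega=\zeta^{\,t+Tj+T(J+1)l},\qquad 0\leq t<T,\quad 0\leq j\leq J,\quad
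0\leq l\leq e+1.
$$
We call $\omega$ a {\em level}, $t$ its {\em copy} and $j$ its {\em type}. We
put $\xi_\omega=\xi^{(j)}$ and denote its length by $s_\omega\in\{0,1,2\}$.

The levels of a given copy and type are the vertices of a regular $(e+2)$-gon.
Hence, for a vector-valued polynomial $p(w)$ of degree at most $e+1$,
\begin{equation}\label{eq:parseval}
\|p\|^2=\frac1{e+2}\sum_\omega\|p(\omega)\|^2,
\end{equation}
where the sum is over the levels of any one copy and type.

\begin{definition}\label{def:system}
Choose distinct nodes $w_\omega\in\C$, one for each level, and let
$\ell_\omega(w)$ be their Lagrange basis polynomials, of degree $M-1$. The {\bf
system of $\cI$} at these nodes consists of
$$
g_0,\ldots,g_e,\qquad h=\prod_\omega(w-w_\omega),\qquad
\text{the entries of the rows } q_\omega=\ell_\omega(w)\,\xi_\omega.
$$
Their degrees are $e$, $M$ and $M+e-2$. We put $k=\sum_\omega(u-s_\omega)$.
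\end{definition}

\begin{proposition}\label{prop:complete}
For any choice of nodes, the system of $\cI$ has no roots at infinity and has
$\mu=k$. If $\cI$ is satisfiable, then it has $\delta_k=0$.
\end{proposition}

\begin{proof}
The leading forms $x^e,y^e,w^M$ exclude roots at infinity. By the Chinese
remainder theorem, the quotient algebra is the product over $\omega$ of the
algebras $\C[x,y]/((x,y)^e+(\xi_\omega))$, which have dimensions $u-s_\omega$.

If $\cI$ is satisfiable, apply Proposition \ref{prop:yes}. Replace $g_i$ by
$G_i$ and $q_\omega$ by $\ell_\omega\tilde\xi_\omega$, and keep $h$. No degree
increases, and the change tends to zero with $\eta$. The new system has at
least $u-s_\omega$ roots in $\Gamma\times\{w_\omega\}$ for each $\omega$.
\end{proof}

\subsection{Roots of a perturbed system}

For the rest of this section, $\vec F$ is the system of $\cI$ at the nodes
$w_\omega=\omega$. Then
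$$
h=w^M-1,\qquad \ell_\omega=\frac1M\sum_{j=0}^{M-1}(w/\omega)^j,\qquad
\|\ell_\omega\|=M^{-1/2}.
$$
Let $(\tilde g_i,\tilde h,\tilde q_\omega)$ be a perturbation of $\vec F$ at
distance at most $\eps$. Let $Z\subset\C^3$ be its set of common roots, and put
$$
Z_\omega=\{(x,y,w)\in Z:|w-\omega|<1/M\},\qquad
K_\omega=\{p\in U: p=0\text{ on }Z_\omega\}.
$$

We write $A\lesssim B$ if $A\leq M^cB$ for an absolute constant $c$. We say
that $\eps$ is {\em small} if $\eps\leq M^{-c}$ for a sufficiently large
absolute constant $c$. Note that $e<M$.

Let $S$ be the space of polynomials in $x,y,w$ of total degree at most $M+e$,
so that $\dim S\lesssim1$. Let $V=U\oplus wU\oplus\cdots\oplus w^{M-1}U$, and
note that $xV,yV,wV\subset S$. Let $\cN^0_\omega:S\to U$ be the map that
substitutes $w=\omega$ and then deletes the terms of degree at least $e$. The
next lemma constructs its analogue for the perturbed system.

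\begin{lemma}\label{lem:levels}
If $\eps$ is small, then $Z$ is the disjoint union of the sets $Z_\omega$.
There are linear maps $\cN_\omega:S\to U$, equal to the identity on $U$, with
$\|\cN_\omega-\cN^0_\omega\|\lesssim\eps$ and with the following properties.
\begin{enumerate}
\item[(a)] For all $p\in S$, the polynomial $p-\cN_\omega p$ vanishes on
$Z_\omega$.
\item[(b)] We have $|Z_\omega|\leq u-s_\omega$. If equality holds, then the
entries of $\cN_\omega\tilde q_\omega$ form a basis of $K_\omega$.
\item[(c)] Suppose that $V$ meets the ideal
$(\tilde g_0,\ldots,\tilde g_e,\tilde h)$ only in zero. Then $\cN_\omega$ is
the restriction of a ring homomorphism from $\C[x,y,w]$ onto a planar algebra
$B_\omega$. This homomorphism kills the $\tilde g_i$, and $K_\omega$ is an
ideal of $B_\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu$ be a monomial in $S$ but not in $V$. If $\nu$ is divisible by some
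$g_i$, choose one, write $\nu=\nu'g_i$ and put $p_\nu=\nu'g_i$. Otherwise
$\nu=\nu'w^M$ with $\nu'\in V$, and we put $p_\nu=\nu'h$. The $p_\nu$ and the
monomials of $V$ form a basis of $S$. The matrix of this basis and its inverse
have entries in $\{0,1,-1\}$. Replacing $g_i,h$ by $\tilde g_i,\tilde h$ gives
polynomials $\tilde p_\nu\in S$ with $\|\tilde p_\nu-p_\nu\|\leq\eps$. So for
small $\eps$,
\begin{equation}\label{eq:split}
S=V\oplus{\rm span}\,\{\tilde p_\nu\}.
\end{equation}
The resulting projection $\pi:S\to V$ satisfies $\|\pi-\pi^0\|\lesssim\eps$,
where $\pi^0$ is the projection along the $p_\nu$. For $p\in S$, the polynomial
$p-\pi p$ lies in $(\tilde g_0,\ldots,\tilde g_e,\tilde h)$, so it vanishes on
$Z$.

Define $W,W^0:V\to V$ by $Wp=\pi(wp)$ and $W^0p=\pi^0(wp)$. The map $W^0$
permutes the monomials, so it is unitary. Its eigenvalues are the levels, which
are at least $4/M$ apart. Its spectral projectors are
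$\Pi^0_\omega p=\ell_\omega(w)\,p(x,y,\omega)$. Since $\|W-W^0\|\lesssim\eps$,
the eigenvalues of $W$ lie in the disjoint discs $|z-\omega|<1/M$. On the
boundary of such a disc the resolvent of $W^0$ has norm $M$. Therefore the
spectral projector
$$
\Pi_\omega=\frac1{2\pi\sqrt{-1}}\oint_{|z-\omega|=1/M}(z-W)^{-1}dz
$$
satisfies $\|\Pi_\omega-\Pi^0_\omega\|\lesssim\eps$ and has rank $u$.

For $p\in U$ we have $\|\Pi^0_\omega p\|=M^{-1/2}\|p\|$, hence
$\|\Pi_\omega p\|\geq\frac12M^{-1/2}\|p\|$. It follows that
$V=U\oplus\ker\Pi_\omega$. Let $\sigma_\omega:V\to U$ be the projection along
$\ker\Pi_\omega$. For $p\in V$ and $p'=p(x,y,\omega)$,
$$
\Pi_\omega(\sigma_\omega p-p')=\Pi_\omega(p-p')
=(\Pi_\omega-\Pi^0_\omega)(p-p').
$$
So $\|\sigma_\omega p-p'\|\lesssim\eps\|p\|$. Thus
$\cN_\omega=\sigma_\omega\pi$ is the identity on $U$ and satisfies
$\|\cN_\omega-\cN^0_\omega\|\lesssim\eps$.

(a) Evaluation at a point of $Z$ is a left eigenvector of $W$, and its
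eigenvalue is the $w$-coordinate of the point. So the point lies in exactly one
$Z_\omega$, and the evaluation vanishes on $\ker\Pi_\omega$. This proves (a).

(b) By (a), the restrictions of the elements of $U$ to $Z_\omega$ form a space
which contains $1$ and is closed under multiplication by $x$, $y$ and $w$. It
is therefore the ring of all polynomial functions on $Z_\omega$. So $Z_\omega$
is finite and $|Z_\omega|=u-\dim K_\omega$. The entries of
$\cN_\omega\tilde q_\omega$ lie in $K_\omega$ by (a). Since
$\cN^0_\omega q_\omega=\xi_\omega$, we have
\begin{equation}\label{eq:kappa}
\|\cN_\omega\tilde q_\omega-\xi_\omega\|\lesssim\eps,
\end{equation}
so these $s_\omega$ entries are linearly independent. This proves (b).

(c) Let $B=\C[x,y,w]/(\tilde g_0,\ldots,\tilde g_e,\tilde h)$. By
(\ref{eq:split}), the image of $V$ in $B$ is closed under multiplication by the
variables, so it is all of $B$. By hypothesis $V\to B$ is also injective. Under
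this identification $W$ is multiplication by $w$. The projector $\Pi_\omega$ is
a polynomial in $W$, so its kernel is an ideal. The quotient
$B_\omega=B/\ker\Pi_\omega$ is identified with $U$, and the quotient map
restricts to $\cN_\omega$ on $S$. Finally, by (a), $K_\omega$ is stable under
$p\mapsto\cN_\omega(xp)$ and $p\mapsto\cN_\omega(yp)$.
\end{proof}

We call a level {\em full} if $|Z_\omega|=u-s_\omega$. A full level of type $0$
has $K_\omega=0$.

\subsection{Recovering a satisfying assignment}

We now use the degree bound on the $\tilde g_i$. A polynomial of total degree
at most $e$ is the sum of a form in $E^+$ and an element of $U[w]$. For small
$\eps$, the forms obtained in this way from the $\tilde g_i$ are close to the
$g_i$. So the span of the $\tilde g_i$ has a unique basis
$$
\hat g_i=g_i+r_i,\qquad r_i\in U[w],\qquad \deg r_i\leq e,
$$
and $\|r_i\|\lesssim\eps$. Extend $\tau$ to $U[w]$ coefficientwise. Then
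$\tau r_i$ has degree at most one in $w$. Define $\Phi(w):E\to E^+$ and $\rho$
by
\begin{equation}\label{eq:Phiw}
\Phi(w)m_i=x\,\tau r_i-y\,\tau r_{i+1}=\sum_{l=0}^e c_{li}(w)g_l,\qquad
\rho=\max_{|w|=1}\|\Phi(w)\|.
\end{equation}
The $c_{li}$ have degree at most one, and their coefficients are at most $\rho$
in absolute value. The number $\rho$ can be far smaller than $\eps$, so all
errors will have to be measured relative to $\rho$. The exact identities in the
next lemma make this possible.

\begin{lemma}\label{lem:curve}
Suppose that $\eps$ is small and that in some copy all levels of type $0$ are
full. Then:
\begin{enumerate}
\item[(a)] $x\hat g_i-y\hat g_{i+1}=\sum_l c_{li}(w)\hat g_l$ for $0\leq i<e$;
\item[(b)] $V$ meets the ideal $(\tilde g_0,\ldots,\tilde g_e,\tilde h)$ only
in zero;
\item[(c)] $\|r_i\|\lesssim\rho$ for all $i$;
\item[(d)] $\rho>0$.
\end{enumerate}
\end{lemma}

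\begin{proof}
(a) Let $p$ be the difference of the two sides. By (\ref{eq:Phiw}) it lies in
$U[w]$. It has total degree at most $e+1$ and vanishes on $Z$. At a full level
of type $0$ we have $\cN_\omega p\in K_\omega=0$, so
$$
\|p(x,y,\omega)\|=\|(\cN^0_\omega-\cN_\omega)p\|\lesssim\eps\|p\|.
$$
By (\ref{eq:parseval}), $\|p\|\lesssim\eps\|p\|$. Hence $p=0$.

(b) Take a monomial order that first compares the degree in $x,y$. The leading
monomial of $\hat g_i$ is $g_i$, and the syzygies of the $g_i$ are generated by
the relations $xg_i-yg_{i+1}=0$. By (a) and Buchberger's criterion
\cite[Chapter 2]{CLO}, the $\hat g_i$ form a Gr\"obner basis. So
$R=\C[x,y,w]/(\hat g_0,\ldots,\hat g_e)$ is identified with $U[w]$.

Let $R_D\subset R$ be the image of the polynomials of total degree at most $D$.
Reduction by the $\hat g_i$ does not increase the total degree, so $R_D$
consists of the elements of $U[w]$ of total degree at most $D$. For
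$D\geq M+e$ this gives
$$
\dim R_D=Mu+\dim R_{D-M}=\dim V+\dim R_{D-M}.
$$
We also have $R_D=V+\tilde hR_{D-M}$. For $D=M+e$ this follows from
(\ref{eq:split}). For larger $D$ it follows by induction, on multiplying by the
variables and using $xV,yV,wV\subset S$. By the dimension count the sum is
direct for every $D\geq M+e$. Hence $V\cap\tilde hR=0$.

(c) Put $v_i=xr_i-yr_{i+1}=x\hat g_i-y\hat g_{i+1}$. By (a),
$\|v_i\|\lesssim\rho$. We have
$$
x^er_0-y^er_e=\sum_{i=0}^{e-1}x^{e-1-i}y^iv_i.
$$
The two terms on the left have no monomial in common, because $r_e$ has degree
less than $e$ in $x$. So $\|r_0\|\leq\sum_i\|v_i\|$. Since
$\|r_{i+1}\|\leq\|r_i\|+\|v_i\|$, every $r_j$ has norm at most
$2\sum_i\|v_i\|\lesssim\rho$.

(d) If $\rho=0$, then $\hat g_e=x^e$ by (c). So $x$ vanishes on the set $Z$,
which contradicts $K_\omega=0$ at a full level of type $0$.
\end{proof}

Part (d) is the step that fails if roots are counted with multiplicity. We can
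now prove the main result of this section.

\begin{theorem}\label{thm:sound}
There is an absolute integer constant $c_2$ with the following property. If
some perturbation of $\vec F$ at distance at most $M^{-c_2}$ has more than
$k-T$ distinct roots, then $\cI$ is satisfiable.
\end{theorem}

\begin{proof}
Let $\eps=M^{-c_2}$. By Lemma \ref{lem:levels}(b), fewer than $T$ levels are
not full. So there is a copy in which all levels are full. We fix this copy and
use only its levels.

{\em Centering.} Let $\alpha(w)$ and $-\beta(w)$ be the coefficients of $g_0$
and $g_1$ in $\Phi(w)m_0$. They have degree at most one, and the sum $\kappa$
of the absolute values of their coefficients is $\lesssim\eps$. In the
perturbed system, substitute $x+\alpha(w)$ for $x$ and $y+\beta(w)$ for $y$.
This increases no degree and does not change the numbers $|Z_\omega|$. It
changes each monomial of $S$ by a polynomial of norm at most
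$(1+\kappa)^{M+e}-1\lesssim\eps$. The new $\hat g_i$ are obtained from the old
ones by the same substitution. By Lemma \ref{lem:curve}(a), $\Phi(w)m_i$ is
replaced by $\Phi(w)m_i-\alpha(w)g_i+\beta(w)g_{i+1}$. So, after multiplying
$\eps$ by a fixed power of $M$, we may assume that $\Phi(w)$ is centered for
all $w$. From now on all notation refers to the new system, to which Lemmas
\ref{lem:levels} and \ref{lem:curve} again apply.

{\em One level.} Let $\omega$ be a level of type $j\geq1$, and put
$\xi=\xi^{(j)}$. By Lemma \ref{lem:curve}(b), the planar algebra $B_\omega$ of
Lemma \ref{lem:levels}(c) is defined, and $g_i+\cN_\omega r_i=0$ holds in it.
By Lemma \ref{lem:curve}(c),
$$
\|\cN_\omega r_i-r_i(x,y,\omega)\|=\|(\cN_\omega-\cN^0_\omega)r_i\|
\lesssim\eps\rho.
$$
Comparing (\ref{eq:PhiB}) with (\ref{eq:Phiw}), we get
\begin{equation}\label{eq:close}
\|\Phi_{B_\omega}-\Phi(\omega)\|\lesssim\eps\rho.
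\end{equation}
Since $\omega$ is full, the row $\psi=\cN_\omega\tilde q_\omega$ is a basis of
the ideal $K_\omega$. So $X\psi=\psi P_\omega$ and $Y\psi=\psi Q_\omega$ for
some matrices $P_\omega,Q_\omega$. These commute, because $X$ and $Y$ do. Put
$\xi'=\tau\psi$. Lemma \ref{lem:identity} gives
$$
\Phi_{B_\omega}\xi'=\cA_{\xi'}(P_\omega,Q_\omega).
$$
By (\ref{eq:kappa}), $\|\xi'-\xi\|\lesssim\eps$. So $\cA_{\xi'}$ is bounded
below by an absolute constant, as $\cA_\xi$ is. Together with (\ref{eq:close})
this gives $\|P_\omega\|+\|Q_\omega\|\lesssim\rho$, and then
\begin{equation}\label{eq:onelevel}
\|\Phi(\omega)\xi-\cA_\xi(P_\omega,Q_\omega)\|\lesssim\eps\rho,\qquad
P_\omega Q_\omega=Q_\omega P_\omega.
\end{equation}

{\em All heights.} Define $(P(w),Q(w))=\cA_\xi^\dagger(\Phi(w)\xi)$. These
matrices have degree at most one in $w$. By (\ref{eq:onelevel}), at each level
of type $j$ they differ from $P_\omega,Q_\omega$ by $\lesssim\eps\rho$. So the
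estimates
\begin{equation}\label{eq:allw}
\|\Phi(w)\xi-\cA_\xi(P(w),Q(w))\|\lesssim\eps\rho,\qquad
\|P(w)Q(w)-Q(w)P(w)\|\lesssim\eps\rho^2
\end{equation}
hold at the $e+2$ levels of type $j$. The expressions inside the norms have
degree at most two in $w$. By (\ref{eq:parseval}), the estimates
(\ref{eq:allw}) therefore hold on the whole unit circle, for every constraint
$\xi$.

Choose $w_0$ with $|w_0|=1$ and $\|\Phi(w_0)\|=\rho$. By Lemma
\ref{lem:curve}(d) we may divide by $\rho$. The map $\Phi(w_0)/\rho$ is
centered and has norm one. By (\ref{eq:allw}) it satisfies all the constraints
within some $\theta\lesssim\eps$. If $c_2$ is large enough, then
$\theta\leq M^{-c_1}\leq e^{-c_1}$, and Proposition \ref{prop:no} shows that
$\cI$ is satisfiable.
\end{proof}

\section{Algorithmic complexity}

It remains to make the coefficients rational and to choose the parameters.
Theorem \ref{thm:sound} gives an inverse polynomial gap in the distance. Its
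exponent is made arbitrarily small by padding with a redundant equation.

\begin{theorem}\label{thm:main}
Fix $n\geq3$ and $0<\gamma<1$. From an instance $\cI$ of positive 1-in-3
satisfiability one can compute, in polynomial time, an integer $k$ and a
densely encoded over-constrained system $\vec f$ in $n$ variables over
$\Q(\sqrt{-1})$, of maximal degree $d$, with the following properties.
\begin{enumerate}
\item[(a)] The system has no roots at infinity, and $\mu(\vec f)=k$.
\item[(b)] If $\cI$ is satisfiable, then $\delta_k(\vec f)=0$.
\item[(c)] If $\cI$ is not satisfiable, then for all $\vec p$ with
$\deg p_i\leq\deg f_i$ and $\|\vec p\|\leq d^{-\gamma}\|\vec f\|$, the system
$\vec f-\vec p$ has at most $k-k^{1-\gamma}$ distinct roots in $\C^n$.
\end{enumerate}
In particular, Problem \ref{prob2} is NP-hard for every fixed $n\geq3$.
\end{theorem}

\begin{proof}
Take $T=\big(e^2(J+1)(e+2)\big)^{\lceil1/\gamma\rceil}$. Then $M$ is polynomial
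in $e$, and $k\leq Me^2\leq T^{1+\gamma}$. Hence $k^{1-\gamma}\leq T$.

Choose nodes $w_\omega\in\Q(\sqrt{-1})$ with $|w_\omega-\omega|\leq\eta$, where
$\eta\leq M^{-3}$, and let $\vec F'$ be the system of $\cI$ at these nodes. On
the circle $|w|=1+1/M$, the polynomials $h$ and $\ell_\omega$ of $\vec F$ have
absolute value at most $4$. Each of their linear factors on this circle, and
each factor in the denominator of $\ell_\omega$, changes by a relative amount
at most $M\eta$. So $\|\vec F'-\vec F\|\lesssim\eta$. With $O(\log M)$ bits for
each node we can therefore ensure
$$
\|\vec F'-\vec F\|\leq\tfrac12M^{-c_2}.
$$
Put $d=(2M)^{\lceil(c_2+2n+1)/\gamma\rceil}$. Name the variables
$x,y,w,x_4,\ldots,x_n$, and let $\vec f$ consist of $\vec F'$, the polynomial
$x^d$, and the polynomials $x_4,\ldots,x_n$. The dense encoding of $\vec f$ is
computable in polynomial time.

Since $x^d=x^{d-e}g_e$, (a) follows from Proposition \ref{prop:complete}. So
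does (b), on replacing $x^d$ by $x^{d-e}G_e$ and keeping $x_4,\ldots,x_n$.

For (c), note that $\|\vec F\|^2\leq e+9$, so $\|\vec f\|\leq(2M)^n$ and
$$
\|\vec p\|\leq d^{-\gamma}\|\vec f\|\leq\tfrac12M^{-c_2}(2M)^{-n}.
$$
Discard the perturbed equation that comes from $x^d$, which can only add roots.
Solve the perturbed linear equations for $x_4,\ldots,x_n$. Each of these
variables becomes an affine function of $x,y,w$, and the absolute values of its
coefficients sum to at most one. Substitute these functions in the remaining
equations. This leaves $\vec F'$ unchanged, and it increases neither the degree
nor the 1-norm of any $p_i$. These $p_i$ have at most $(2M)^n$ monomials each.
So we obtain a perturbation of $\vec F$ at distance at most $M^{-c_2}$, with at
least as many distinct roots as $\vec f-\vec p$. By Theorem \ref{thm:sound} it
has at most $k-T\leq k-k^{1-\gamma}$ of them.
\end{proof}

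\begin{corollary}\label{cor:main}
Fix $n\geq3$, a rational number $0<\gamma<1$, an exponent $\alpha>0$ and an
arbitrary positive function $C$ of the input. Put
$k'=\lfloor k-k^{1-\gamma}\rfloor+1$. Unless ${\rm P}={\rm NP}$, no polynomial
time algorithm returns, for every input $(\vec f,k)$ in $n$ variables, a
rational number $v$ with
$$
\delta_{k'}(\vec f)\;\leq\;v\;\leq\;
C(\vec f,k)\,\delta_k(\vec f)^{\alpha}+\tfrac12\,d^{-\gamma}\|\vec f\|.
$$
\end{corollary}

\begin{proof}
Run the algorithm on the system of Theorem \ref{thm:main}. If $\cI$ is
satisfiable, then $v\leq\frac12d^{-\gamma}\|\vec f\|$. Otherwise
$v\geq\delta_{k'}(\vec f)\geq d^{-\gamma}\|\vec f\|$.
\end{proof}

The corollary applies in particular to any method which always returns a
perturbation with at least $k'$ distinct roots, since the size of that
perturbation is an upper bound for $\delta_{k'}(\vec f)$.

\begin{remark}
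In both cases of Theorem \ref{thm:main} the roots of $\vec f$ are known
exactly, and its Macaulay matrices of large degree have corank $k$. So for
$n\geq3$, and without any complexity assumption, an exact rank deficiency $k$
does not imply that a degree-preserving perturbation with $k$ distinct roots is
nearby, even when every root is smoothable on its own. By Theorem
\ref{thm:plane} it does imply this for $n\leq2$.
\end{remark}

\begin{remark}
The proof uses equations of different degrees, and their number grows with
$\cI$. It does not settle the trivariate problem when all degrees are equal, or
when $N=4$. For our equations of low degree, the perturbation space has
dimension less than $k$, so the Vandermonde matrices of \cite{RSS} do not have
rank $k$. Theorem \ref{thm:main} thus concerns the nearest system problem as
posed in \cite{RSS}, and not its reformulation under the full rank hypothesis.
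Finally, for $n\leq2$ we have shown only that distance zero can be recognized
in polynomial time. We make no claim about approximating a positive distance in
that case.
\end{remark}

\end{document}
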